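# A Level-Value Estimation Algorithm with Quasi-Polynomial Sample Size for Functions That Decay along an Unknown Analytic Flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a new stochastic implementation of the level-value estimation method of Peng, Wu and Zheng. Level values are still updated by Newton steps on a sampled variance equation, but the normal sampling density is replaced by the law of a randomly switched flow. For every Borel objective, bounded below on a compact set in $\mathbb R^n$, whose level sets above the optimum have positive measure, the level values converge almost surely to the optimum.

Suppose moreover that, on some level set, the optimality gap decays at rate $\gamma$ along an unknown normalized vector field from a known $d$-dimensional space of analytic fields. Then accuracy $\varepsilon$ is reached with high probability after $p^{-2}(d+\Lambda)^{O(\ln\Lambda)}$ function evaluations. Here $p$ is a lower bound for the relative volume of that level set away from the boundary. The number $\Lambda$ is linear in $n$ and $1/\gamma$, and logarithmic in $1/\varepsilon$, $1/p$, $d$ and the height of the level set. The objective may be discontinuous, may have arbitrarily narrow curved valleys, and is unrestricted above that level. Only function evaluations are counted.

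**Keywords:** Global Optimization; Level-Value Estimation; Variance Equation; Importance Sampling; Random Switching.

## 1 Introduction

We study the global optimization problem

$$c^*=\inf_{x\in D}f(x).\tag{1.1}$$

Here $D\subset\mathbb R^n$ is a known compact set of positive measure, and $f:D\to\mathbb R$ is a Borel function, bounded below and accessible only through its values. We put $f=+\infty$ outside $D$.

Our notation is as follows.

- $\nu$: Lebesgue measure.
- $H_c=\{x\in D:f(x)\le c\}$, and $H^*=H_{c^*}$.
- $D_\Lambda$: the points of $D$ at distance at least $1/\Lambda$ from $\partial D$.
- $U_r=\{z\in\mathbb C^n:\operatorname{dist}(z,D)<r\}$.
- A *field*: a bounded holomorphic map $V:U_1\to\mathbb C^n$ that is real at real points. Its norm is $\|V\|=\sup_{U_1}|V|$.
- $\mathcal V$: a known real linear space of fields, of dimension $d\ge1$.
- $C$: an absolute constant, which may change from line to line.

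Two conditions will be used.

**(A)** $\nu(H_c)>0$ for every $c>c^*$.

**(F)** There are $\bar c>c^*$, $\gamma>0$ and a field $V^*$ with $\|V^*\|\le1$ whose flow $\Phi_t$ satisfies

$$\Phi_tx\in D,\qquad f(\Phi_tx)-c^*\le e^{-\gamma t}(f(x)-c^*)\qquad(x\in H_{\bar c},\ t\ge0).$$

Condition (F) does not relate the values of $f$ on different trajectories, and it says nothing about values above $\bar c$.

The integral approach to (1.1) is due to Chew and Zheng [2]; see also Phu and Hoffmann [3]. Peng, Wu and Zheng [1] apply Newton's method to the variance function $v(c)=\int_D(c-f)_+^2\,d\nu$ and estimate the integrals with normal densities. Their main result, Theorem 5.7, asserts convergence of this implementation under (A) and regularity assumptions. It gives no rate, and its proof lets the sample size tend to infinity inside each iteration. At gap $\varepsilon$, the prescribed sample size is at least of order $\varepsilon^{-2n}$.

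Other methods have rates under further assumptions. For $C^4$ objectives with a unique nondegenerate minimizer, importance sampling with $N$ points gives mean squared error $O(N^{-4/(n+2)})$ [4]. Partitioning methods have rates governed by covering numbers of the level sets [5]; these numbers can be exponential in $n$, and they grow as a valley narrows. There are also results for smooth quasar-convex functions [6] and, using gradients, for convex functions under a hidden change of variables [7].

The closest result is that of Lee and Valiant [8]. They minimize measurable star-convex functions in time polynomial in $n$ and $\ln(1/\varepsilon)$, by cutting planes computed from a smoothed logarithm of $f$. Star-convexity is the case of (F) in which $V^*(x)$ is proportional to $x^*-x$, so that all trajectories are straight.

We allow $V^*$ to be any unknown member of $\mathcal V$, for example any polynomial field of a given degree. Theorem 5.1 gives almost sure convergence with finite samples under (A) alone. Under (F) with $V^*\in\mathcal V$, it gives accuracy $\varepsilon$, with probability at least $1-\Lambda^{-2}$, after $p^{-2}(d+\Lambda)^{C\ln\Lambda}$ evaluations. Here

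$$\Lambda=\Big\lceil\max\Big\{\Lambda_0,\ n,\ \tfrac1\gamma,\ \ln(d+1),\ \ln\tfrac1p,\ \ln(\bar c-c^*),\ \ln\tfrac3\varepsilon\Big\}\Big\rceil,$$

$\Lambda_0$ is an absolute constant, and the input $p$ satisfies $0<p\le\nu(H_{\bar c}\cap D_\Lambda)/\nu(D)$. To our knowledge, no bound subexponential in $n+\ln(1/\varepsilon)$ was known for this class, even with $p$ and $\gamma$ fixed and $V^*$ quadratic.

Several ideas are borrowed. Our weight function is a variant of the logarithm in [8]. Obtaining a cut from a nearly stationary distribution follows Papadimitriou and Roughgarden [9]. Integration by parts in switching times comes from Malliavin calculus and is used in [10]. The main new step is Theorem 3.3, an estimate in the spirit of Norris's lemma [11] that needs no nondegeneracy condition on the fields.

Section 2 treats the level update and the weight. Section 3 constructs the sampling distribution, and Section 4 gives the importance sampler and the updating mechanism. The algorithm and main theorem are in Section 5. Examples and conclusions follow in Sections 6 and 7.

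## 2 The variance function and the level weight

Fix $p\in(0,1]$ and an integer

$$\Lambda\ge\Lambda_1:=\lceil\max\{\Lambda_0,\ n,\ \ln(d+1),\ \ln(1/p)\}\rceil,$$

where $\Lambda_0$ is a sufficiently large absolute constant. Put $\beta=\Lambda^{-2}$.

A sample $X_1,\dots,X_N$ defines the variance and mean deviation functions

$$\hat v(c)=\frac1N\sum_i(c-f(X_i))_+^2,\qquad \hat m(c)=\frac1N\sum_i(c-f(X_i))_+ .$$

They estimate the functions of [1], with $\nu$ replaced by the sampling law. The *level update* repeats the Newton step

$$c\leftarrow c-\hat\lambda,\qquad \hat\lambda=\hat v(c)/(2\hat m(c)),$$

as long as $\hat m(c)>0$ and $\hat\lambda\ge e^{-\Lambda}/(2N)$.

**Lemma 2.1** Started at $c\ge c^*$, the level update stops at a level $c'$ with
$$c^*\le c'\le\min\{c,\ \min_if(X_i)+e^{-\Lambda}\}.$$

**Proof:** Let $a=c-\min_if(X_i)$. If $a\le0$, no step is taken. Otherwise $a/(2N)\le\hat\lambda\le a/2$. Thus $a$ stays positive, decreases geometrically, and is below $e^{-\Lambda}$ at termination. ∎

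For a cap $b$ and a level $c$, define the *level weight*

$$\psi(x)=\mathbf 1_{H_b}(x)\,\max\{1,\ e^{\Lambda}(f(x)-c)+3\}^{-1/\Lambda}.\tag{2.1}$$

Then $0\le\psi\le1$, and $\psi(x)=1$ implies $f(x)\le c-2e^{-\Lambda}$.

**Lemma 2.2** Assume (F), $\Lambda\ge\max\{1/\gamma,\ln(\bar c-c^*)\}$, $b\le\bar c$ and $c\ge c^*+3e^{-\Lambda}$. Then $\psi\ge e^{-2}$ on $H_b$. Moreover, every Lipschitz $\rho\ge0$ with compact support in $U_1\cap\mathbb R^n$ satisfies

$$-\int\psi\operatorname{div}(\rho V^*)\,d\nu\ \ge\ \beta\int_{\{\psi<1\}}\psi\rho\,d\nu.\tag{2.2}$$

**Proof:** Put $\ell=c-3e^{-\Lambda}\ge c^*$. On $H_b$ we have $e^\Lambda(f-\ell)\le e^{2\Lambda}$, which gives the first claim.

By (F), the flow preserves $H_b$, and $f(\Phi_tx)-\ell\le e^{-\gamma t}(f(x)-\ell)$ there. Since $\gamma/\Lambda\ge\beta$,

$$\psi(\Phi_tx)\ge\min\{1,e^{\beta t}\psi(x)\}.$$

This also holds off $H_b$, where the right side is zero. By a change of variables and dominated convergence, the left side of (2.2) is the derivative of $\int\psi(\Phi_tx)\rho(x)\,d\nu$ at $t=0$. Fatou's lemma now gives (2.2). ∎

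## 3 The sampling distribution and its properties

Set

$$P=\Lambda^5,\quad S=(d+1)P,\quad K=S^{100},\quad J=\lceil\log_2P\rceil,$$
$$\delta_l=K^{l-J-1}\ \ (0\le l\le J),\quad \tau=\delta_0S^{-7},\quad w=\frac1{K\tau},\quad I=w+\frac{\Lambda^4}{\tau}.$$

Then

$$\ln(1/\tau)\le C\ln\Lambda\,\ln(d+\Lambda)\le P/100.\tag{3.1}$$

Let $W_0,\dots,W_d$ be fields of norm at most 1. By Cauchy's estimate, their Jacobians have norm at most 2 on $U_{1/2}$.

We construct a path of $I$ steps. Step $i$ follows $W_{j(i)}$, where $j(i)=i \bmod (d+1)$. For each scale $l=0,\dots,J-1$, divide the steps into consecutive *$l$-blocks* of $(d+1)K^l$ steps, and let $b_l(i)$ be the block containing $i$. Draw independently:

- $y$, uniform on $D$;
- $\zeta_{-n},\dots,\zeta_{-1}$ and $\zeta_1,\dots,\zeta_I$, with density $\varphi(z)=\frac34(1-z^2)_+$;
- $\omega_{l,b,j}$, uniform on $[1,1+1/\Lambda]$, for every scale, block and field index.

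The starting point and the step durations are

$$X(0)=y+e^{-P}(\zeta_{-1},\dots,\zeta_{-n}),\qquad t_i=\tau\,\frac{3+\zeta_i}{2}\prod_{l<J}\omega_{l,b_l(i),j(i)}\in[\tau,4\tau].$$

The path $X(t)$ is stopped if its distance from $D$ reaches $1/8$. Write $T_i=t_1+\dots+t_i$. Then $T_w\le4/K$, $\Lambda^4\le T_I\le5\Lambda^4$ and $e^{2T_I+1}\le e^{P/4}$. Define

$$\chi_0(t)=\Big(1-16\max_{s\le t}\operatorname{dist}(X(s),D)\Big)_+,\qquad \chi(t)=e^{-\beta t}\chi_0(t),$$

both being zero after stopping.

For $i>w$ and $u\in[0,1]$, consider the point $Z=X(T_{i-1}+ut_i)$. Its *active variables* are the $n+w$ variables $\zeta_a$ with $a<0$ or $i-w\le a<i$. Let $G$ be the $n\times(n+w)$ matrix of derivatives of $Z$ in these variables, with $i$ and $u$ fixed. The initial variables alone give

$$GG^{T}\succeq e^{-3P}\,\mathrm{Id}.\tag{3.2}$$

**Lemma 3.1** Fix $i$, $u$ and the inactive variables. Suppose that $\chi>0$ at $Z$ for some values of the active variables in $[-1,1]$. Then the path up to $Z$ extends holomorphically to the polydisc $|\zeta_a|\le4$ and stays in $U_{1/8}$. On $|\zeta_a|\le3$, all first partial derivatives of its points have norm at most 1.

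**Proof:** Parametrize step $a$ by $z'=t_aW_{j(a)}(z)$ on $[0,1]$. On the polydisc, the starting point changes by at most $5\sqrt n\,e^{-P}$, and each active duration by at most $5\tau$. By Gronwall's inequality, every point of the path moves by at most

$$5\sqrt n\,e^{-P}e^{2T_I}+5\tau w\,e^{8\tau(w+1)}<1/16 .$$

The reference path is within $1/16$ of $D$, so the first claim follows. Cauchy's estimate gives the second. ∎

Define measures $\rho_0,\dots,\rho_d$ by

$$\int\phi\,d\rho_k=\mathbb E\sum_{i>w,\ j(i)=k}\int_{T_{i-1}}^{T_i}\chi(t)\,\phi(X(t))\,dt,\qquad \rho=\sum_k\rho_k .$$

Conditionally on everything except the initial variables, $X(t)$ is a diffeomorphic image of $X(0)$. By Lemma 3.1, the resulting weighted densities are uniformly Lipschitz. Hence $\rho_k$ has a compactly supported Lipschitz density, also written $\rho_k$.

The measure $\beta\rho$ has mass at most 1 and can be sampled directly. Draw a path and an exponential time $t$ of rate $\beta$. If $T_w<t\le T_I$, return $X(t)$ with probability $\chi_0(t)$. In all other cases return a dummy point with $f=+\infty$.

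Put

$$g_k(V)=-\int\psi\operatorname{div}(\rho_kV)\,d\nu,\qquad s_k=\beta\int_{\{\psi<1\}}\psi\,d\rho_k,\qquad \pi(b)=\frac{\nu(H_b\cap D_\Lambda)}{\nu(D)}.$$

Lemma 2.2 says that $g_k(V^*)\ge s_k$ for every $k$. The next lemma will show that some $W_k$ violates its own inequality.

**Lemma 3.2** If $\psi\ge e^{-2}$ on $H_b$, then

$$\sum_k\big(s_k-g_k(W_k)\big)\ \ge\ \frac{\pi(b)}{15}-\beta\rho\{\psi=1\}-e^{-\Lambda^2}.$$

**Proof:** For smooth $\phi$, differentiate $\chi(t)\phi(X(t))$, integrate over $[T_w,T_I]$, and take expectations. The result is an identity between finite signed measures, so it also holds for $\phi=\psi$. The term containing $d\chi_0$ then vanishes, because $\chi_0$ decreases only while $X(t)\notin D$. Thus

$$\sum_kg_k(W_k)=\beta\int\psi\,d\rho+\mathbb E[\chi(T_I)\psi(X(T_I))]-\mathbb E[\chi(T_w)\psi(X(T_w))].$$

The middle term is at most $e^{-\Lambda^2}$. For the last term, fix all variables except $y$. From any $x\in D_\Lambda$, run the first $w$ steps backwards and undo the initial shift. This moves $x$ by less than $1/\Lambda$, so it stays in $D$. Hence the $\chi$-weighted density of $X(T_w)$ on $D_\Lambda$ is at least

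$$e^{-(2n+\beta)T_w}/\nu(D)\ge1/(2\nu(D)).$$

Finally, $e^{-2}/2>1/15$. ∎

To estimate $g_k(W_j)$ from values of $f$, we express motion along $W_j$ as a change of the active variables. The vector

$$R=G^T(GG^T)^{-1}W_j(Z)\tag{3.3}$$

satisfies $GR=W_j(Z)$. Inequality (3.2) bounds it only exponentially in $P$. The following theorem does much better.

**Theorem 3.3** Fix $y$ and all the $\zeta_a$. With probability at least $1-e^{-P^3}$ over the variables $\omega$, we have $|R|\le5/\tau$ for every $j$, at every point of every step $i>w$ reached before stopping.

We use three classical inequalities for a real polynomial $F$ of degree at most $q$ in $M$ variables.

- *Markov:* on $[0,1]^M$, $\sup|\partial_aF|\le2q^2\sup|F|$.
- *Chebyshev:* dilating a cube about its centre by $\lambda\ge1$ multiplies $\sup|F|$ by at most $(2\lambda)^q$.
- *Brudnyi–Ganzburg* [12]: if $E$ is a measurable subset of a cube $Q$, then $\sup_Q|F|\le(4M\nu(Q)/\nu(E))^q\sup_E|F|$.

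**Proof:** *1. Brackets.* Transport a unit vector $\xi$ along the path by $\dot\xi=-DW(X)^T\xi$, where $W$ is the current field. Then $|\xi(t)|\le e^{P/4}$. With $[W,Y]=DY\,W-DW\,Y$,

$$\frac{d}{dt}\langle\xi(t),Y(X(t))\rangle=\langle\xi(t),[W,Y](X(t))\rangle.\tag{3.4}$$

Let $B_r(t)$ be the maximum of $|\langle\xi(t),Y(X(t))\rangle|$ over all $Y=[W_{j_1},[\dots,[W_{j_r},W_j]\dots]]$. Cauchy's estimate, applied on $r$ nested sets between $U_{1/2}$ and $U_{1/4}$, gives $B_r\le(6r)^re^{P/4}$, with $0^0=1$. Define

$$A_l(t)=\max\Big\{e^{-2P},\ \max_{0\le r\le P}\delta_l^{\,r}B_r(t)\Big\},\qquad 0\le l\le J.$$

Since $\delta_l\le1/K$, we have $A_l\le e^P$ and $\delta_l^{P+1}B_{P+1}\le e^{-2P}\le A_l$. By (3.4), therefore,

$$|\ln A_l(t)-\ln A_l(t')|\le|t-t'|/\delta_l.\tag{3.5}$$

*2. Trials.* Group the $l$-blocks into consecutive *trials* of $P+1$ blocks. A trial lasts at most $\delta_l/S^5$.

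Fix $\xi$, $l<J$, an integer $0\le q\le P$, and a trial starting at time $t^-$. Condition on all variables except the scale-$l$ variables of this and later trials. Choose $r\le q$ and $Y=[W_{j_1},[\dots,[W_{j_r},W_j]\dots]]$ attaining

$$E_q=\max_{r\le q}\delta_l^{\,r}B_r(t^-).$$

Let $F$ be the value of $\langle\xi,W_j(X)\rangle$ at the start of the first $W_j$-step in the last block of the trial. It depends on $M\le2S$ scale-$l$ variables.

Iterating (3.4) writes $F$ as a polynomial $F_q$ plus a remainder. The term of order $k\le q$ in $F_q$ is

$$\sum_{i_1,\dots,i_k}\langle\xi,[W_{i_1},[\dots,[W_{i_k},W_j]\dots]]\rangle(t^-)\cdot\nu\{s_1<\dots<s_k:\ W_{i_\alpha}\text{ is in use at }s_\alpha\text{ for all }\alpha\},$$

where the times run from $t^-$ to the evaluation time. This term is homogeneous of degree $k$ in the $M$ variables. If the trial is completed without stopping, then

$$|F-F_q|\le\delta_l^{\,q+1}\sup B_{q+1}\le K^{-q-1}\sup A_{l+1},\tag{3.6}$$

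with suprema over the trial.

Consider the monomial that uses, for $\alpha=1,\dots,r$, the variable of field $j_\alpha$ in the $\alpha$-th block. Only the bracket $Y$ contributes to it. In each block, the time spent on a given field is the corresponding variable times a factor of at least $K^l\tau=\delta_lS^{-7}$. The coefficient of this monomial therefore has modulus at least $S^{-7r}E_q$.

By Markov's inequality, that modulus is at most $(2P^2)^q\sup_{[0,1]^M}|F_q|$. By Chebyshev's inequality, this supremum is at most $(6\Lambda)^q$ times the supremum over $[1,1+1/\Lambda]^M$. The Brudnyi–Ganzburg inequality then gives, with conditional probability at least $1/2$,

$$|F_q|\ge(8M\cdot6\Lambda\cdot2P^2\cdot S^7)^{-q}E_q\ge K^{-q/8}E_q.\tag{3.7}$$

Call the trial *successful* if (3.7) holds or the path was stopped before it began.

Take an $e^{-3P}$-net of the unit sphere with at most $(3e^{3P})^n$ points. Except with probability

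$$(3e^{3P})^n\,J\,(P+1)\,I\,2^{-P^4}\le e^{-P^3},$$

any $P^4$ consecutive trials contain a success, for all $l$, $q$ and all $\xi$ in the net. Assume this from now on.

*3. Comparing the present with the past.* Fix $\xi$ in the net and a time $t$ in step $i>w$, before stopping. Suppose $a:=B_0(t)\ge e^{-2P}$. We claim that, in some step $i'\in[i-w,i-1]$,

$$|\langle\xi,W_{j(i')}(X)\rangle|\ge a/2.\tag{3.8}$$

By (3.4), the left side is constant during that step. Put $h_l=\ln(A_l(t)/a)$, so that $0\le h_0\le\dots\le h_J\le3P$.

Suppose first that $h_0\le10$. By (3.5), $B_1\le e^{11}a/\delta_0$ during the last $d+2$ steps. These last at most $\delta_0/S^6$, so each $\langle\xi,W_j(X)\rangle$ changes by at most $a/2$. Every field occurs in a completed step among them, and (3.8) follows.

Suppose next that $h_0>10$. Since $10\cdot2^J>3P$, there is $l<J$ with $h_{l+1}\le2h_l$. Write $h=h_l$ and $q=\lfloor(2h+1)/\ln K\rfloor\le P$. By (3.5), on $[t-\delta_l,t]$,

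$$A_l\ge ae^{h-1},\qquad A_{l+1}\le ae^{2h+1}\le aK^{q+1}.$$

For $q<r\le P$ this gives $\delta_l^{\,r}B_r\le K^{-r}A_{l+1}\le a$. Hence $E_q=A_l\ge ae^{h-1}$ at the start of every trial in this interval.

The last $P^4$ trials completed before step $i$ lie in this interval and within the last $w$ steps. One of them is successful. For it, (3.6) and (3.7) give

$$|F|\ge a\big(e^{h-1-(2h+1)/8}-1\big)\ge a .$$

This proves (3.8).

*4. Conclusion.* The quantity inside the modulus in (3.8) equals $\langle\xi(t),\partial Z/\partial t_{i'}\rangle$, and $\partial t_{i'}/\partial\zeta_{i'}\ge\tau/2$. So, on the net,

$$B_0(t)\le\frac4\tau|G^T\xi(t)|+e^{-2P}.$$

The columns of $G$ have norm at most 1, so $\|G\|\le1/\tau$. By (3.1), passing to an arbitrary unit $\xi$ adds at most $e^{-2P}$. The initial variables give $|G^T\xi(t)|\ge e^{-P}$. By homogeneity,

$$|\langle z,W_j(Z)\rangle|\le\frac5\tau|G^Tz|\qquad\text{for all }z\in\mathbb R^n.$$

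Taking $z=(GG^T)^{-1}W_j(Z)$ gives $|R|^2\le5|R|/\tau$. ∎

## 4 Importance sampling and the update of the fields

Integration by parts also involves derivatives of $R$. We control them by a classical zero-counting argument from value distribution theory.

**Lemma 4.1** Let $Q$ and $\Delta$ be holomorphic on $|z|\le3$, real on the real axis, and bounded by $e^L$. Suppose $\Delta\ge e^{-L}$ on $[-1,1]$. Then $r=Q/\Delta$ satisfies

$$\int_{-1}^1\frac{|r'|}{1+r^2}\le2\pi(L+1).$$

**Proof:** The integral is the total variation of $\arctan r$. It therefore equals the integral, over $|\theta|<\pi/2$, of the number of zeros of $Q\cos\theta-\Delta\sin\theta$ in $[-1,1]$. This function is bounded by $2e^L$, and its modulus at 0 is at least $e^{-L}|\sin(\theta-\theta_0)|$ for some $\theta_0$. Jensen's formula on $|z|=e$ bounds the number of zeros by $2L+\ln2-\ln|\sin(\theta-\theta_0)|$. Integrate in $\theta$. ∎

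**Theorem 4.2** Each $g_k(W_j)$ and each $s_k$ has an unbiased estimator that uses at most one evaluation of $f$ and has second moment at most $\tau^{-6}$. Moreover, every field $Y$ satisfies

$$|g_k(Y)|\le e^{2P}\|Y\|.\tag{4.1}$$

**Proof:** For $s_k$, sample from $\beta\rho$. Return $\psi\mathbf 1_{\{\psi<1\}}$ if the point lies in a $W_k$-step, and 0 otherwise.

For an active index $a$, put $\sigma_a=\partial_{\zeta_a}\big(\varphi(\zeta_a)\chi R_a\big)$, where $\chi R_a=0$ when $\chi=0$. Since $GR=W_j(Z)$ and $t_i$ does not depend on the active variables, integration by parts gives

$$g_k(W_j)=-\sum_{i>w,\ j(i)=k}\ \sum_a\int_0^1\mathbb E\Big[t_i\int_{-1}^1\psi(Z)\,\sigma_a\,d\zeta_a\Big]du.\tag{4.2}$$

The expectation is over all variables except $\zeta_a$. The formula holds first for smooth functions in place of $\psi$. It is thus an identity of finite signed measures, and so it holds for $\psi$.

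Draw $i\in\{w+1,\dots,I\}$, $u$ and an active index $a$ uniformly, and draw all variables except $\zeta_a$ from their laws. Draw $\zeta_a$ from the importance density $|\sigma_a|/\|\sigma_a\|_1$ on $[-1,1]$. Return

$$-(I-w)(n+w)\,\mathbf 1_{\{j(i)=k\}}\,t_i\,\|\sigma_a\|_1\operatorname{sign}(\sigma_a)\,\psi(Z),\tag{4.3}$$

or 0 if $\|\sigma_a\|_1=0$. By (4.2), this estimator is unbiased.

If $\|\sigma_a\|_1>0$, Lemma 3.1 applies, and $\varphi\chi$ is $C$-Lipschitz in $\zeta_a$. By Cramer's rule, $R_a=Q/\Delta$ with $\Delta=\det GG^T$. Both $Q$ and $\Delta$ are holomorphic on $|\zeta_a|\le3$ and bounded by $(n+w)^n\le e^{P^2}$. By (3.2), $\Delta\ge e^{-P^2}$ on $[-1,1]$. In particular $|R_a|+|R_a'|\le Ce^{4P^2}$ there.

Let $\mu$ be the length of the set of $\zeta_a\in[-1,1]$ for which $Z$ is reached and $|R_a|>5/\tau$. Using Lemma 4.1 outside this set, we obtain

$$\|\sigma_a\|_1\le CP^2\tau^{-2}+Ce^{4P^2}\mu .$$

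Theorem 3.3 and Fubini's theorem give $\mathbb E\mu^2\le4e^{-P^3}$. Hence $\mathbb E\|\sigma_a\|_1^2\le CP^4\tau^{-4}$. Since $(I-w)(n+w)t_i\le8\Lambda^4/(K\tau)$, the second moment of (4.3) is at most $\tau^{-6}$.

For (4.1), integrate by parts in the initial variables only, with $R=e^P(\partial Z/\partial X(0))^{-1}Y(Z)$. This vector is holomorphic and bounded by $e^{5P/4}\|Y\|$ on the polydisc. Cauchy's estimate gives $|g_k(Y)|\le Cn\Lambda^4e^{5P/4}\|Y\|\le e^{2P}\|Y\|$. ∎

The fields $W_j$ are chosen from a convex body $\Theta\subset\mathcal V$ of candidates for $V^*$. Let $\bar V$ be its centroid, and let $V_0,\dots,V_d$ span a simplex of maximal volume in $\Theta$. Set

$$W_j=\bar V+\frac{V_j-\bar V}{d+1}.\tag{4.4}$$

**Lemma 4.3** Every $V\in\Theta$ is an affine combination of the $W_j$ whose coefficients have absolute sum at most $3(d+1)^2$. Every hyperplane through some $W_j$ leaves at least $e^{-2}$ of the volume of $\Theta$ on each side.

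**Proof:** By maximality, the barycentric coordinates $\lambda_j$ of $V$ and $\bar\lambda_j$ of $\bar V$ lie in $[-1,1]$. The required coefficients are $\bar\lambda_j+(d+1)(\lambda_j-\bar\lambda_j)$.

The body $V_j+\frac d{d+1}(\Theta-V_j)$ lies in $\Theta$, has centroid $W_j$, and has relative volume at least $1/e$. By Grünbaum's theorem [13], a hyperplane through the centroid of a convex body leaves at least $1/e$ of its volume on each side. ∎

## 5 The algorithm and its convergence

**Algorithm 5.1.** Choose $p\in(0,1]$ and $x_0\in D$. Set $c=f(x_0)$ and $\Lambda=\Lambda_1$. Steps 1–5 form *stage* $\Lambda$.

**Step 1.** Draw $\lceil\Lambda^2/p\rceil$ uniform points in $D$ and apply the level update. If none lies in $D_\Lambda$, go to Step 5. Otherwise let $b$ be the least value of $f$ among those in $D_\Lambda$. Let $\Theta$ be the unit ball of $\mathcal V$, and put $N=\lceil p^{-2}\tau^{-7}\rceil$.

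**Step 2.** Form the $W_j$ by (4.4). Draw $N$ points from $\beta\rho$ and apply the level update.

**Step 3.** Form $\psi$ by (2.1). For all $j$ and $k$, average $N$ independent copies of the estimators of Theorem 4.2 to get $\hat g_k(W_j)$ and $\hat s_k$. Extend each $\hat g_k$ affinely to $\mathcal V$.

**Step 4.** Choose $k$ maximizing $\hat s_k-\hat g_k(W_k)$. Replace $\Theta$ by $\{V\in\Theta:\hat g_k(V)\ge\hat g_k(W_k)\}$. Return to Step 2 unless $23Pd$ rounds of Steps 2–4 have been made in this stage.

**Step 5.** Record $c_\Lambda=c$, increase $\Lambda$ by 1, and go to Step 1.

**Theorem 5.1**

(a) Under (A), $c_\Lambda\downarrow c^*$ almost surely. If $f$ is also lower semicontinuous, then $H_{c_\Lambda}\to H^*$ almost surely in the Hausdorff metric.

(b) The number of evaluations up to the end of stage $\Lambda$ is at most $p^{-2}(d+\Lambda)^{C\ln\Lambda}$.

(c) Assume (F), with $V^*$ in the unit ball of $\mathcal V$ or within distance $e^{-3\Lambda^5}$ of it. Suppose that

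$$\Lambda\ge\max\{\Lambda_1,\ 1/\gamma,\ \ln(\bar c-c^*)\},\qquad \nu(H_{\bar c}\cap D_\Lambda)\ge\frac p\Lambda\,\nu(D).$$

Then, whatever happened in earlier stages,

$$\Pr\{0\le c_\Lambda-c^*\le3e^{-\Lambda}\}\ge1-\Lambda^{-2}.$$

**Proof:** (a) This is the usual random search argument [14]. By Lemma 2.1, the levels are nonincreasing and at least $c^*$. For each rational $c'>c^*$, Step 1 almost surely hits $H_{c'}$ in infinitely many stages, and in those stages $c_\Lambda\le c'+e^{-\Lambda}$. Thus $c_\Lambda\to c^*$. For lower semicontinuous $f$, the sets $H_{c_\Lambda}$ are nested, nonempty and compact, with intersection $H^*$. They therefore converge to it.

(b) A stage uses at most $p^{-2}\tau^{-8}$ evaluations. Sum over the stages and use (3.1).

(c) Put $\eta=p/(8\Lambda^4)$ and $\kappa=\eta/(1000(d+1)^3)$. We first exclude three kinds of failure.

1. *The cap.* We have $\pi(\bar c)\ge p/\Lambda$, so Step 1 produces $b\le\bar c$ except with probability $e^{-\Lambda}$. The set $\{x\in D_\Lambda:\pi(f(x))<\eta\}$ has relative measure at most $\eta$. Hence $\pi(b)<\eta$ has probability at most $\lceil\Lambda^2/p\rceil\eta\le\Lambda^{-2}/4$.

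2. *The level.* In Step 2, the $\beta\rho$-measure of the points whose value is below the sample minimum exceeds $\eta/100$ with probability at most $(1-\eta/100)^N\le\tau S$. Otherwise Lemma 2.1 and (2.1) give $\beta\rho\{\psi=1\}\le\eta/100$.

3. *The estimates.* By Theorem 4.2, a given estimate has error greater than $\kappa$ with conditional probability at most $\tau^{-6}/(N\kappa^2)\le\tau S^6$.

There are at most $S^4$ events of each of the last two kinds. The total failure probability is therefore below $\Lambda^{-2}$. Assume that no failure occurs, and suppose for contradiction that $c_\Lambda>c^*+3e^{-\Lambda}$.

Lemmas 2.2 and 3.2 then apply in every round. They give $g_k(V^*)\ge s_k$ for all $k$, and

$$\sum_k\big(s_k-g_k(W_k)\big)\ge\frac\eta{15}-\frac\eta{100}-e^{-\Lambda^2}\ge\frac\eta{20}.$$

The index chosen in Step 4 thus satisfies

$$\hat s_k-\hat g_k(W_k)\ge\frac{\eta}{20(d+1)}-2\kappa.\tag{5.1}$$

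Let $\Theta_0$ be the unit ball of $\mathcal V$. Choose $V^\circ\in\Theta_0$ with $\|V^\circ-V^*\|\le e^{-3P}$, and put $\Theta^*=V^\circ+e^{-3P}(\Theta_0-V^\circ)$.

Suppose $\Theta^*\subset\Theta$ at the start of a round, as it is initially. For $V\in\Theta^*$, inequality (4.1) gives $g_k(V)\ge s_k-3e^{-P}$. Lemma 4.3 gives $|\hat g_k(V)-g_k(V)|\le3(d+1)^2\kappa$. Combining these with (5.1),

$$\hat g_k(V)-\hat g_k(W_k)\ge\frac{\eta}{20(d+1)}-3\kappa-3(d+1)^2\kappa-3e^{-P}>0,$$

where we used $\eta/(d+1)\ge e^{-3\Lambda}$.

Hence $\Theta^*$ survives the cut, and $\hat g_k$ is not constant. By Lemma 4.3, the cut removes at least $e^{-2}$ of the volume of $\Theta$. After $23Pd$ rounds, comparison of volumes yields

$$e^{-3Pd}\le(1-e^{-2})^{23Pd}.$$

This is false, because $23e^{-2}>3$. ∎

In fixed dimension, no space containing $V^*$ has to be known.

**Corollary 5.2** Let $D$ be convex. There is one version of Algorithm 5.1, depending only on $D$, with the following property. Suppose that (F) holds for some vector field, of any size, that is real-analytic near $D$, and that $\nu(H_{\bar c})>0$. Then almost surely, for all sufficiently small $\varepsilon$, the level is within $\varepsilon$ of $c^*$ after

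$$\exp\big(Cn(\ln\ln(1/\varepsilon))^2\big)$$

evaluations. The threshold for $\varepsilon$ depends on the problem and on the run.

**Proof:** Take $p=1$. In stage $\Lambda$, use the coordinates $x'=\sqrt\Lambda\,x$ and the space of polynomial fields of degree at most $\Lambda^6$. Then $\ln(d+1)\le Cn\ln\Lambda$. Start at a stage beyond which this is at most $\Lambda$.

The given field $V^*$ is holomorphic near a compact convex complex neighbourhood of $D$, on which it is bounded by some $A$. By the Bernstein–Walsh–Siciak theorem [15], a function holomorphic near a compact convex set is approximated there by polynomials with error exponentially small in the degree. Symmetrizing makes the coefficients real.

For large $\Lambda$, the field $V^*(x'/\sqrt\Lambda)/(2A)$ therefore has norm at most $1/2$ and lies within $e^{-3\Lambda^5}$ of the unit ball of $\mathcal V$. Its decay rate is $\gamma/(2A\sqrt\Lambda)\ge1/\Lambda$. Thus Theorem 5.1(c) applies to all large stages. The Borel–Cantelli lemma and the count in (b) finish the proof. ∎

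## 6 Examples

**Example 1: curved valleys.** Write $x=(x_1,x_2)$ in two blocks, and let $D$ be the product of the two unit balls. Let $|a|\le1$, and let $q$ be a polynomial map of fixed degree $k\geq1$ with $|q|+2\|Dq\|\le1$ on the unit ball. Let $g\ge0$ be Borel, with $g(tz)\le tg(z)$ for $0\le t\le1$. Consider

$$f(x)=g\big(x_1-a,\ x_2-q(x_1)\big),$$

where $a$, $q$ and $g$ are all unknown. The field

$$V(x)=\big(a-x_1,\ \ q(x_1)-x_2+Dq(x_1)(a-x_1)\big)$$

preserves $D$ and contracts both arguments of $g$ by $e^{-t}$. Its norm is bounded in terms of $k$ alone.

Suppose $f\le B$ on $D$, with $B\ge1$. Theorem 5.1 applies with $p=1$, $d\le n(n+1)^k$ and $\Lambda=O(n+\ln(B/\varepsilon))$. It gives $\Lambda^{O(\ln\Lambda)}$ evaluations, with constants depending only on $k$.

For instance, take $g(z)=(|z_1|+M|z_2|)\,h(z/|z|)$, with $g(0)=0$ and any Borel $h$ with values in $[1,2]$. The valley has width of order $1/M$, and $f$ may be discontinuous almost everywhere. The bound depends on $M$ only through $\ln M$.

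**Example 2: linear flows.** The affine fields form a space of dimension $n(n+1)$. They cover functions whose gap decays exponentially along $x^*+e^{-tA}(x-x^*)$, with $A$ and $x^*$ unknown, provided the trajectories from $H_{\bar c}$ stay in $D$. This includes nonnegative weighted-homogeneous functions with positive weights in unknown linear coordinates, and functions with spiral level sets.

**Example 3: many local minima.** In either example, choose $\bar c$ and redefine $f$ outside $H_{\bar c}$ by arbitrary Borel values greater than $\bar c$. Condition (F) still holds. The change affects the bound only through the volume condition in Theorem 5.1(c).

## 7 Discussion and conclusions

We have given a level-value estimation algorithm that converges almost surely with finite samples under the positive-measure assumption of [1]. When the gap decays along an unknown field from a known analytic family, its number of evaluations is quasi-polynomial in $n$, $d$, $1/\gamma$ and $\ln(1/\varepsilon)$, apart from the dependence on the volume and height of the level set.

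The result has limits. It concerns a new sampler, so it does not establish convergence of the normal cross-entropy sampler of [1]. Flows, centroids and the one-dimensional importance densities are assumed to be computed exactly, and their cost is not counted. The constants are far from practical. For star-convex functions, the polynomial bound of [8] is better than ours.

The exponent $\ln\Lambda$ comes only from the $J$ scales in Theorem 3.3. We do not know whether a bounded number of scales suffices. If it does, the bound in Theorem 5.1 becomes polynomial.
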